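\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\usepackage[capitalize,noabbrev]{cleveref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ketbra}[2]{|#1\rangle\!\langle #2|}
\newcommand{\kett}[1]{|#1\rangle\!\rangle}
\newcommand{\bbra}[1]{\langle\!\langle #1|}
\newcommand{\E}{\mathop{\bf E\/}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\row}{\operatorname{row}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\rej}{\operatorname{rej}}
\newcommand{\Co}{\mathbb{C}}
\newcommand{\HA}{\mathcal{H}_{\mathrm{A}}}
\newcommand{\HB}{\mathcal{H}_{\mathrm{B}}}
\newcommand{\calE}{\mathcal{E}}
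\newcommand{\calF}{\mathcal{F}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\qchannel}{\textbf{\textup{QChan}}}
\allowdisplaybreaks

\begin{document}

\title{Quantum channel tomography with fewer queries than parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quantum channel on a $d$-dimensional system has about $d^4$ real parameters, and learning it to diamond norm error $\varepsilon$ takes $\Theta(d^4/\varepsilon^2)$ queries. We ask how many queries are needed to predict its output on every input that is entangled with a reference system of dimension at most $k$. Up to polylogarithmic factors, we show that:
\begin{itemize}
\item $d^3/\varepsilon^2$ queries are necessary and sufficient to learn the output of an arbitrary channel on all input states at once ($k=1$), and $kd^3/\varepsilon^2$ queries for any $k\leq d$.
\end{itemize}
More generally, consider input dimension $d_1$, output dimension $d_2$ and Kraus rank at most $r$, where $r$ exceeds its smallest possible value by a constant factor. Then:
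\begin{itemize}
\item The query complexity is $\min\{r,r_k\}\,d_1d_2/\varepsilon^2$, where $r_k=kd_2+\min\{k,d_2\}\,d_1/d_2$.
\end{itemize}
The upper bound uses parallel queries, and the lower bound holds for all sequential testers. Our tester does not learn a dilation of the channel, or even its Choi state. It is based on a measurement that carries out a chaining argument over exponentially many noncommuting observables.
\end{abstract}

\section{Introduction}

The purpose of \textit{quantum channel tomography} is to replace an unknown device $\calE$ by a classical model that predicts its behavior. In the earliest formulations~\cite{CN97,PCZ97}, the goal is to know the output $\calE(\rho)$ for every input state $\rho$. The modern theory asks for more: it measures the error in the diamond norm, so the model must also be accurate on inputs entangled with an arbitrarily large reference system.

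For the diamond norm, the query complexity is now known. Chen, Yu, and Zhang~\cite{CYZ25} showed that a parallel tester gains nothing from access to a Stinespring dilation. They deduced that $O(rd_1d_2/\varepsilon^2)$ queries suffice for channels with input dimension $d_1$, output dimension $d_2$ and Kraus rank at most $r$. Mele and Bittel~\cite{MB25} proved the same bound independently. It is optimal whenever $rd_2>d_1$~\cite{CGO26,CO26}, while for $rd_2=d_1$ the answer is $\Theta(d_1^2/\varepsilon)$~\cite{CGO26,HLY26}. In all cases the dependence on the dimensions is $rd_1d_2$, the number of entries of a dilation. For a general channel on $\Co^d$ this is $d^4$.

Must one pay for the whole dilation in order to predict outputs? To make the question precise, for a linear map $\Delta:\mathcal{L}(\Co^{d_1})\to\mathcal{L}(\Co^{d_2})$ and $1\leq k\leq d_1$ let
\begin{equation}\label{eq-norm}
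\|\Delta\|_{(k)}=\max\big\{\|(\Delta\otimes\mathcal{I}_k)(\rho)\|_1 \;:\; \rho\text{ is a state on }\Co^{d_1}\otimes\Co^k\big\}.
\end{equation}
For a difference of channels, $k=1$ gives the induced trace distance and $k=d_1$ gives the diamond distance. Suppose $\|\calF-\calE\|_{(k)}\leq\varepsilon$. By a hybrid argument, replacing $\calE$ by $\calF$ changes the result of a protocol by at most $\varepsilon$ per use, provided the protocol keeps a quantum memory of dimension at most $k$ during each use. Its classical memory can be arbitrary.

To the best of our knowledge, no upper bound better than $O(d^4/\varepsilon^2)$ was known for general channels, even for $k=1$. There is one reason to expect better. Lancien and Winter~\cite{LW24} showed that every channel on $\Co^d$ is $\varepsilon$-close in the induced trace norm to a map with $\widetilde O(d/\varepsilon^2)$ Kraus operators. However, the tester queries $\calE$ itself, and not this approximation, so the low-rank algorithms do not apply.

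\subsection{Our results}

Define the \textit{effective Kraus rank}
\[r_k=kd_2+\frac{\min\{k,d_2\}\,d_1}{d_2}.\]
Our main result says that any Kraus rank beyond $r_k$ comes for free. Here $\widetilde O$ and $\widetilde\Theta$ hide factors polynomial in $\log(d_1d_2/\varepsilon)$.

\begin{theorem}[Tomography with a bounded reference, \cref{thm-upper,thm-lower} restated]\label{thm-main}
Let $d_2\geq2$, $1\leq k\leq d_1$ and $0<\varepsilon\leq 1/300$. Tomography of a channel of Kraus rank at most $r$ to within error $\varepsilon$ in $\|\cdot\|_{(k)}$ can be done with
\[\widetilde O\!\left(\frac{\min\{r,r_k\}\,d_1d_2}{\varepsilon^2}\right)\]
parallel queries. If $r\geq\max\{4,32d_1/d_2\}$, then every sequential tester needs $\Omega(\min\{r,r_k\}\,d_1d_2/\varepsilon^2)$ queries.
\end{theorem}

We allow $r>d_1d_2$, which means that there is no promise on the channel. For $k=d_1$ we have $r_k=\Theta(d_1d_2)$, and we recover the diamond norm bounds. For equal dimensions we have $r_k=\Theta(kd)$.

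\begin{corollary}[General channels]\label{coro-square}
For an arbitrary channel $\calE$ on $\Co^d$, $\widetilde\Theta(d^3/\varepsilon^2)$ queries are necessary and sufficient to find a channel $\calF$ such that $\|\calF(\rho)-\calE(\rho)\|_1\leq\varepsilon$ for all states $\rho$ simultaneously. With a $k$-dimensional reference, the query complexity is $\widetilde\Theta(kd^3/\varepsilon^2)$.
\end{corollary}

Learning the $d$ states $\calE(\ketbra{i}{i})$ one by one already takes of order $d^3/\varepsilon^2$ queries. \Cref{coro-square} says that all other inputs cost only a polylogarithmic factor more, and that each qubit of reference doubles the cost. These queries are too few to learn the Choi state, which needs $\Omega(d^4/\varepsilon^2)$ of them~\cite{CGO26}. So the upper bound cannot be obtained by estimating a dilation.

Instead, we estimate the results of $M=e^{\Theta(d^2)}$ experiments (for $k=1$). On the Choi state, each experiment is an observable of variance $O(d)$. We therefore need a form of shadow tomography~\cite{Aar18} whose cost is linear in $\log M$, linear in the variance, and quadratic in $1/\varepsilon$. The bounds that we know of do not have these three properties together. For bounded observables in dimension $D$, Chen, O'Donnell, Pelecanos, and Wright~\cite{COPW26} obtain $O(\log M\sqrt{\log D}/\varepsilon^3)$ copies, and Jeronimo, Huang, and Liu~\cite{JHL26} obtain $O(\log^2M/\varepsilon^2)$ (see also~\cite{GPSTW26}). Applied directly, both give more than $d^4$ queries. We prove the following.

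\begin{theorem}[Estimating many tests, \cref{thm-tests} restated]\label{thm-tests-intro}
Let $1/d_1\leq\tau\leq1$. Let $X_1,\ldots,X_M$ be Hermitian operators with $X_j^2\preceq\tau\, I\otimes\omega_j$ for some states $\omega_j$ on the input space. Then $\widetilde O(\tau d_1\log(2M)/\varepsilon^2)$ parallel queries suffice to estimate all the values $\tr(C_\calE X_j)$ to within $\varepsilon$, where $C_\calE$ is the Choi operator of $\calE$.
\end{theorem}

The proof has three steps.
\begin{enumerate}
\item We reduce estimation to logarithmically many penalized optimizations over the convex hull of the $X_j$. This is a form of recursive regularization, as used in stochastic optimization~\cite{AZ18}.
\item We describe a point of the hull by successively finer empirical averages, following Maurey~\cite{Pis81}. At each level the number of bits needed doubles, while the variance of the increment halves. So every level costs the same number of queries.
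\item We search the resulting tree of descriptions by a measurement. To avoid dead ends, the measurement at one level must take all deeper levels into account. We achieve this with nested square roots of positive operators, which halve the influence of each deeper level on the state.
\end{enumerate}

\subsection{Discussion}

Several ingredients come from earlier work. Our selection measurement is a noncommutative exponential mechanism~\cite{MT07}, and its POVM has the integral form of Beigi and Tomamichel~\cite{BT24}. We bound its disturbance by counting excitations, as in~\cite{Pic11,COPW26}. The link between stability and gentle measurement is due to Aaronson and Rothblum~\cite{AR19}, and our notion of stability is a multiplicative version of the Lipschitz constant of~\cite{DMTL21}. The splitting of increments in \cref{lemma-split} is modeled on the row and column decomposition in the noncommutative Khintchine inequality~\cite{LPP91}. The lower bound uses perturbations with orthogonal range, as in~\cite{CGO26}, and a dimension count, as in~\cite{FGGS99}. Its new part is the choice of perturbations that a small reference system can detect.

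\subsubsection{Open questions}
The polylogarithmic factor in our upper bound has a large exponent, which we did not optimize. We conjecture that the factor can be removed. Our tester is not computationally efficient, and it would be interesting to attain \cref{coro-square} in time polynomial in $d$. Finally, our lower bound does not cover $r<\max\{4,32d_1/d_2\}$. Some restriction is needed, since Heisenberg scaling is possible when $rd_2=d_1$~\cite{CYZ25,HLY26}.

\section{Preliminaries}

\subsection{Notation}
We write $\|\cdot\|$, $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, and $\preceq$ for the L\"owner order. A contraction is an operator of norm at most $1$. Logarithms are natural unless a base is shown. We use the facts that $\sqrt{x}$ and $\log x$ are operator monotone and that $x\log x$ is operator convex~\cite{Bha97}. We also use the following bound.

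\begin{lemma}[{\cite[Theorem 4.1.1]{Tro15}}]\label{lemma-tropp}
Let $Y_t$ be $p\times q$ matrices, and let $Y=\sum_t\pm Y_t$ with independent uniform signs. Suppose that $\|\sum_tY_tY_t^\dag\|$ and $\|\sum_tY_t^\dag Y_t\|$ are at most $\sigma^2$. Then $\Pr[\|Y\|\geq y]\leq(p+q)e^{-y^2/2\sigma^2}$. By integration, $\E\|Y\|^2\leq2\sigma^2(1+\log(p+q))$.
\end{lemma}

We call $\sigma^2$ a variance parameter of the series.

\subsection{Quantum channels and testers}
Let $\HA=\Co^{d_1}$ and $\HB=\Co^{d_2}$. We write $\qchannel^r_{d_1,d_2}$ for the set of channels from $\HA$ to $\HB$ of Kraus rank at most $r$. The Choi operator of a linear map $\Delta$ is
\[C_\Delta=(\Delta\otimes\mathcal I)(\kett{I}\bbra{I})\in\mathcal{L}(\HB\otimes\HA),\qquad \kett I=\sum_i\ket i\ket i.\]
For a channel $\calE$ we have $C_\calE\succeq0$ and $\tr_{\mathrm B}C_\calE=I$. Hence $\tr(C_\calE(I\otimes\omega))=1$ for every state $\omega$ on $\HA$. One query to $\calE$ prepares the Choi state $C_\calE/d_1$.

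For $\alpha:\Co^a\to\HA$ and $\beta:\Co^b\to\HA$, put
\[C_\Delta[\alpha,\beta]=(I\otimes\alpha^\dag)\,C_\Delta\,(I\otimes\beta).\]
The unit vectors of $\HA\otimes\Co^k$ are the vectors $(I\otimes\alpha^\dag)\kett I$ with $\|\alpha\|_{\mathrm F}=1$. Pure states suffice in \cref{eq-norm}, so
\begin{equation}\label{eq-norm-choi}
\|\Delta\|_{(k)}=\max\big\{\|C_\Delta[\alpha,\alpha]\|_1:\ \alpha:\Co^k\to\HA,\ \|\alpha\|_{\mathrm F}=1\big\}.
\end{equation}

A \textit{sequential tester} interleaves its queries with arbitrary quantum operations and then measures. A \textit{parallel tester} applies all its queries to parts of one prepared state. In particular, any procedure that only measures Choi states is a parallel tester, even if its later measurements depend on earlier outcomes. Tomography must succeed with probability at least $2/3$.

\begin{definition}[Tests]
A test of weight at most $\tau$ is a Hermitian operator $X$ on $\HB\otimes\HA$ such that $X^2\preceq\tau\,I\otimes\omega$ for some state $\omega$ on $\HA$.
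\end{definition}

\section{Estimating many tests of a quantum channel}

This section proves the following theorem and derives our upper bound from it.

\begin{theorem}\label{thm-tests}
Let $1/d_1\leq\tau\leq1$ and $\varepsilon,\delta\in(0,1/2)$. Let $X_1,\ldots,X_M$ be tests of weight at most $\tau$. There is a measurement on
\[\frac{\tau d_1\log(2M)}{\varepsilon^2}\cdot\operatorname{polylog}\frac{2d_1d_2}{\varepsilon\delta}\]
copies of the Choi state of an arbitrary channel $\calE$ that outputs a Hermitian operator $\widehat C$ such that, with probability at least $1-\delta$, $|\tr((\widehat C-C_\calE)X_j)|\leq\varepsilon$ for all $j$.
\end{theorem}

\subsection{Channel tomography with a bounded reference}

\begin{theorem}\label{thm-upper}
Let $1\leq k\leq d_1$ and $\varepsilon\in(0,1/2)$. There is a parallel tester that makes $\widetilde O(\min\{r,r_k\}d_1d_2/\varepsilon^2)$ queries to $\calE\in\qchannel^r_{d_1,d_2}$ and outputs a channel $\calF$ such that $\|\calF-\calE\|_{(k)}\leq\varepsilon$ with probability at least $2/3$.
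\end{theorem}

An input with an uneven Schmidt spectrum gives a test that has both a large weight and a long description. We first break such inputs into flat pieces. Define
\[N_{a,b}(\Delta)=\frac1{\sqrt{ab}}\max\big\{\|C_\Delta[\alpha,\beta]\|_1:\ \alpha:\Co^a\to\HA,\ \beta:\Co^b\to\HA\text{ are contractions}\big\},\]
and let $\mathcal P_k$ be the set of pairs $(a,\min\{b,ad_2\})$, where $a\leq b\leq k$ are powers of two.

\begin{lemma}\label{lemma-flat}
If $C_\Delta$ is Hermitian, then $\|\Delta\|_{(k)}\leq O(\log^3(2d_1d_2))\cdot\max_{(a,b)\in\mathcal P_k}N_{a,b}(\Delta)$.
\end{lemma}
\begin{proof}
Let $\alpha$ attain the maximum in \cref{eq-norm-choi}. After a unitary on $\Co^k$, its columns are orthogonal and have nonincreasing norms. The $i$-th norm is then at most $i^{-1/2}$. Let $\alpha_l$ consist of the columns with $2^l\leq i<2^{l+1}$, padded with zeros to $2^l$ columns. Then $\|\alpha_l\|\leq2^{-l/2}$, so
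\[\|\Delta\|_{(k)}\leq\sum_{l,l'}\|C_\Delta[\alpha_l,\alpha_{l'}]\|_1\leq\sum_{0\leq l,l'\leq\log_2k}N_{2^l,2^{l'}}(\Delta).\]
Since $C_\Delta$ is Hermitian, $N_{a,b}=N_{b,a}$. It remains to show that for $b':=ad_2<b\leq k$,
\begin{equation}\label{eq-aspect}
N_{a,b}(\Delta)\leq2(1+\log(2d_1d_2))\,N_{a,b'}(\Delta).
\end{equation}

Let $\alpha,\beta$ attain $N_{a,b}(\Delta)$. Let $Q:\HB\otimes\Co^a\to\HB\otimes\Co^b$ be a contraction with $\|C_\Delta[\alpha,\beta]\|_1=\tr(C_\Delta[\alpha,\beta]Q)$. Let $G$ be a $b\times b'$ matrix with independent uniform entries $\pm1/\sqrt{b'}$. Since $\E[GG^\dag]=I$,
\[\sqrt{ab}\,N_{a,b}(\Delta)=\E\tr\big(C_\Delta[\alpha,\beta G]\,(I\otimes G^\dag)Q\big)\leq\sqrt{ab'}\,N_{a,b'}(\Delta)\,\E\big[\|G\|\,\|(I\otimes G^\dag)Q\|\big].\]
The series $G$ has variance parameter $b/b'$. For the series $(I\otimes G^\dag)Q$, the two sums in \cref{lemma-tropp} are $Q^\dag Q$ and $\frac1{b'}\tr_{\Co^b}(QQ^\dag)\otimes I$. Both have norm at most $1$, because $\tr(QQ^\dag)\leq ad_2=b'$. Now \cref{lemma-tropp} and the Cauchy--Schwarz inequality give \cref{eq-aspect}.
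\end{proof}

\begin{proof}[Proof of \cref{thm-upper}]
If $r\leq r_k$, we use the parallel tester of~\cite{CYZ25}, which achieves diamond norm error $\varepsilon$ with $O(rd_1d_2/\varepsilon^2)$ queries. It remains to learn an arbitrary channel with $\widetilde O(r_kd_1d_2/\varepsilon^2)$ queries.

Fix $(a,b)\in\mathcal P_k$. For contractions $\alpha,\beta,Q$ of the sizes above, let
\[X=\frac{Y+Y^\dag}2,\qquad Y=\frac{(I\otimes\beta)\,Q\,(I\otimes\alpha^\dag)}{\sqrt{ab}}.\]
Then $N_{a,b}(\Delta)$ is the maximum of $\tr(C_\Delta X)$ over $\alpha,\beta,Q$. Moreover,
\[X^2\preceq\frac{YY^\dag+Y^\dag Y}2\preceq I\otimes\frac{\beta\beta^\dag+\alpha\alpha^\dag}{2ab},\]
so $X$ has weight at most $(a+b)/(2ab)\leq1/a$.

Restrict each of $\alpha,\beta,Q$ to a $\frac16$-net of the contractions in operator norm. The quantity $\tr(C_\Delta X)$ is real-linear in each of the three, so the maximum over the nets is at least $N_{a,b}(\Delta)/2$. By the volume bound for nets, the number $M$ of resulting tests satisfies $\log M=O(bd_1+abd_2^2)$. By \cref{thm-tests}, we can estimate all of them to within $\varepsilon'$, with failure probability at most $1/(3|\mathcal P_k|)$, using
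\[\widetilde O\!\left(\frac{d_1}{a}\cdot\frac{bd_1+abd_2^2}{\varepsilon'^2}\right)\leq\widetilde O\!\left(\frac{d_1\big(\min\{k,d_2\}d_1+kd_2^2\big)}{\varepsilon'^2}\right)=\widetilde O\!\left(\frac{r_kd_1d_2}{\varepsilon'^2}\right)\]
queries. Here we used $b\leq k$ and $b/a\leq\min\{k,d_2\}$.

We do this for each of the $O(\log^2(2k))$ pairs in $\mathcal P_k$, and output any channel $\calF$ that agrees with all the estimates to within $\varepsilon'$. With probability at least $2/3$, $\calE$ is such a channel. In that case $N_{a,b}(\calF-\calE)\leq4\varepsilon'$ for every pair. By \cref{lemma-flat}, it suffices to take $\varepsilon'=\Theta(\varepsilon/\log^3(2d_1d_2))$.
\end{proof}

\subsection{Construction of the tester}

We now prove \cref{thm-tests}. By doubling $M$, we may assume that the list of tests is closed under negation.

\begin{notation}
Let $C=C_\calE$, $\rho=C/d_1$ and $v=\tau d_1\geq1$. Let $\calK$ be the convex hull of $X_1,\ldots,X_M$, and note that $0\in\calK$. For Hermitian $\phi$, let
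\[x(\phi)=\tr(C\phi),\qquad\|\phi\|_*=\max_\calF|\tr(C_\calF\phi)|,\]
where $\calF$ ranges over all channels from $\HA$ to $\HB$.
\end{notation}

By convexity, every $\phi\in\calK$ satisfies $\|\phi\|_{\mathrm F}^2\leq d_2$ and $d_1\tr(C\phi^2)\leq v$. So on the state $\rho$, the observable $d_1\phi$ has mean $x(\phi)$ and second moment at most $v$. In particular, $|x(\phi)|\leq\sqrt v$.

The tester makes repeated use of the following subroutine, which we construct in \cref{sec-opt}.

\begin{lemma}[Optimization]\label{lemma-opt}
Let $h:\calK\to\mathbb R$ be a known continuous function, and put $f=x-h$ and $V=\max_\calK f$. Suppose $0\leq V\leq\varepsilon$, and let $0<\eta\leq\varepsilon$. There is a measurement on
\[\frac\varepsilon\eta\cdot\frac{v\log(2M)}{\eta^2}\cdot\operatorname{polylog}\frac{2d_1d_2}{\eta\delta}\]
copies of $\rho$ that, with probability at least $1-\delta$, outputs $\widehat\phi\in\calK$ with $f(\widehat\phi)\geq V-O(\eta\log(2d_1d_2/\eta))$.
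\end{lemma}

\begin{proof}[Proof of \cref{thm-tests}]
Let $R=\lceil\log_2(4d_1^2d_2/\varepsilon^2)\rceil$, $\xi=\varepsilon/(4R)$ and $\lambda_i=2^{1-i}d_1^2/\varepsilon$. Start from $C_0=0$. In round $i=0,\ldots,R-1$, the tester does the following.
\begin{itemize}
\item It finds $\widehat\phi_i\in\calK$ that maximizes, to within $\xi$, the function
\[f_i(\phi)=\tr((C-C_i)\phi)-\frac{\lambda_i}2\|\phi\|_{\mathrm F}^2.\]
\item It sets $C_{i+1}=C_i+\lambda_i\widehat\phi_i$.
\end{itemize}
The output is $\widehat C=C_R$. For the first step we use \cref{lemma-opt} with failure probability $\delta/R$ and $\eta=c\varepsilon/\log^2(2d_1d_2/\varepsilon)$, where $c$ is a small constant. This gives the stated number of copies.

Let $V_i=\max_\calK f_i\geq0$, and let $\phi_i$ be the maximizer. Since $\|C\|_{\mathrm F}\leq d_1$, we have $V_0\leq d_1^2/(2\lambda_0)=\varepsilon/4$. We claim that $V_{i+1}\leq V_i+2\xi$ if round $i$ succeeds.

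Strong concavity of $f_i$ gives $\frac{\lambda_i}2\|\widehat\phi_i-\phi_i\|_{\mathrm F}^2\leq\xi$. First-order optimality of $\phi_i$ gives, for every $\phi\in\calK$,
\[\tr((C-C_i-\lambda_i\phi_i)\phi)\leq\tr((C-C_i-\lambda_i\phi_i)\phi_i)\leq V_i.\]
Therefore
\[f_{i+1}(\phi)\leq V_i+\lambda_i\tr((\phi_i-\widehat\phi_i)\phi)-\frac{\lambda_i}4\|\phi\|_{\mathrm F}^2\leq V_i+\lambda_i\|\phi_i-\widehat\phi_i\|_{\mathrm F}^2\leq V_i+2\xi,\]
which proves the claim.

So $V_i\leq3\varepsilon/4$ as long as all earlier rounds have succeeded, and the promise of \cref{lemma-opt} holds in each round. Finally, $\lambda_R\leq\varepsilon/(2d_2)$, and hence
\[\tr((C-C_R)X_j)\leq V_R+\frac{\lambda_Rd_2}2\leq\varepsilon\]
for all $j$. The opposite inequality follows because the list is closed under negation.
\end{proof}

\subsection{Optimization over the convex hull}\label{sec-opt}

For a sequence $J_1,J_2,\ldots$ of indices in $[M]$, define
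\[\phi_\ell=2^{-\ell}\sum_{t=1}^{2^\ell}X_{J_t},\qquad D_0=\phi_0,\qquad D_\ell=\phi_\ell-\phi_{\ell-1}\quad(\ell\geq1).\]
If the indices are random, the increment $D_\ell$ has variance of order $v2^{-\ell}$ and is cheap to measure. The difficulty is that our search may return an atypical sequence. Its increments could have rare large outcomes, which shift the mean but are not seen in a small sample. We rule this out by a one-sided variance bound that can be checked without knowing $\calE$.

For an operator $S$ on $\HB\otimes\HA$, let
\[\row(S)=d_1\max_\calF\tr(C_\calF SS^\dag),\qquad\col(S)=d_1\tr(CS^\dag S).\]
The tester knows $\row(S)$, but not $\col(S)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq-star}
\|S+S^\dag\|_*^2\leq4\row(S).
\end{equation}
Put $p=\lfloor\log_2d_1\rfloor+2$ and $\Gamma=16p(1+\log(2d_1d_2))$.

\begin{lemma}[Splitting an increment]\label{lemma-split}
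To each tuple $(J_1,\ldots,J_{2^\ell})$ one can assign an operator $S_\ell$, not depending on $\calE$, such that $D_\ell=S_\ell+S_\ell^\dag$ and the following holds. If the $J_t$ are independent and identically distributed, then
\[\E\row(S_\ell)\leq\Gamma v2^{-\ell},\qquad\E\col(S_\ell)\leq\Gamma v2^{-\ell}.\]
\end{lemma}
\begin{proof}
For $\ell=0$, take $S_0=D_0/2$. Let $\ell\geq1$ and $m=2^{\ell-1}$. Write
\[D_\ell=\sum_{t=1}^mB_t,\qquad B_t=2^{-\ell}(X_{J_{m+t}}-X_{J_t}).\]
Fix states $\omega_j$ with $X_j^2\preceq\tau I\otimes\omega_j$, and define
\[\Omega=I\otimes\frac12\Big(\frac I{d_1}+2^{-\ell}\sum_{t=1}^{2^\ell}\omega_{J_t}\Big),\qquad\gamma=2^{2-\ell}\tau.\]
Then $\sum_tB_t^2\preceq\gamma\Omega$, and $\tr(C_\calF\Omega)=1$ for every channel $\calF$.

The spectrum of $\Omega$ lies in $[1/(2d_1),1]$. For $0\leq i<p$, let $\Pi_i$ be its spectral projector for the interval $(2^{-i-1},2^{-i}]$, and let $F_i=\frac12\Pi_i+\sum_{i'>i}\Pi_{i'}$. The triangular truncation
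\[\mathcal S(B)=\sum_i\Pi_iBF_i\]
satisfies $\mathcal S(B)+\mathcal S(B)^\dag=B$ for Hermitian $B$. We take $S_\ell=\mathcal S(D_\ell)$.

Exchanging $J_t$ with $J_{m+t}$ preserves both the distribution and $\Omega$, and changes the sign of $B_t$. So it suffices to bound the expectations for $S=\sum_t\pm\mathcal S(B_t)$, with fixed $B_t$ and independent uniform signs. First,
\[\E[S^\dag S]=\sum_{t,i}F_iB_t\Pi_iB_tF_i\preceq\gamma\sum_iF_i\Omega F_i\preceq p\gamma\Omega.\]
This gives $\E\col(S)\leq p\gamma d_1=4pv2^{-\ell}$.

Next, let $Y_t=\Omega^{-1/2}\mathcal S(B_t)$. Then
\begin{align*}
\sum_tY_t^\dag Y_t&\preceq\sum_{t,i}2^{i+1}F_iB_t^2F_i\preceq\gamma\sum_i2^{i+1}F_i\Omega F_i\preceq4\gamma I,\\
\sum_tY_tY_t^\dag&\preceq p\sum_{t,i}\Omega^{-1/2}\Pi_iB_t^2\Pi_i\Omega^{-1/2}\preceq p\gamma I.
\end{align*}
The first line sums a geometric series on the range of each $\Pi_{i'}$. The second uses $(\sum_iA_i)(\sum_iA_i)^\dag\preceq p\sum_iA_iA_i^\dag$ for a sum of $p$ operators. So $Y=\Omega^{-1/2}S$ has variance parameter $2p\gamma$. Since $SS^\dag\preceq\|Y\|^2\Omega$, \cref{lemma-tropp} gives
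\[\E\row(S)\leq d_1\E\|Y\|^2\leq4p\gamma d_1(1+\log(2d_1d_2))=\Gamma v2^{-\ell}.\qedhere\]
\end{proof}

Next we show how to check a claimed lower bound $y$ on the value of an increment.

\begin{lemma}[Checking a claim]\label{lemma-check}
Given an operator $S$, a real number $y$, a positive integer $n$ and $\eta>0$, there is a two-outcome measurement on $n$ copies of $\rho$ with the following properties.
\begin{enumerate}
\item If $y\leq x(S+S^\dag)-\eta$, it rejects with probability at most $4(\row(S)+\col(S))/(n\eta^2)$.
\item If $\row(S)\leq n\eta^2$ and it rejects with probability at most $1/2$, then $x(S+S^\dag)\geq y-9\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Append a qubit in the state $\ket+$ to each copy, and measure the observable
\[O=2d_1\big(S\otimes\ketbra01+S^\dag\otimes\ketbra10\big).\]
The outcomes $\zeta_1,\ldots,\zeta_n$ are independent copies of a random variable $\zeta$ with
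\[\E\zeta=x(S+S^\dag),\qquad\E\zeta^2\leq2(\row(S)+\col(S)).\]
Put $t=n\eta$. We accept if $\sum_i\zeta_i^2\leq t^2$ and $\frac1n\sum_i\zeta_i\geq y$.

\textbf{Item 1.} By the inequalities of Markov and Chebyshev, each of the two conditions fails with probability at most $\E\zeta^2/(n\eta^2)$.

\textbf{Item 2.} Let $\mu=\E\min\{\zeta^2/t^2,1\}$. Since $e^{-z}\leq1-z/2$ on $[0,1]$,
\[\frac12\leq\Pr\Big[\sum_i\min\{\zeta_i^2/t^2,1\}\leq1\Big]\leq e\,(1-\mu/2)^n.\]
Hence $n\mu\leq4$.

Let $\zeta'=\zeta\,\mathbf 1[|\zeta|\leq t]$. The average of $\zeta'_1,\ldots,\zeta'_n$ has variance at most $t^2\mu/n\leq4\eta^2$, and it is at least $y$ whenever we accept. By Chebyshev's inequality, $\E\zeta'\geq y-2\sqrt2\,\eta$.

It remains to bound $\E[\zeta-\zeta']$. The spectral projector of $O$ for $|\zeta|>t$ has the form $\Pi_0\otimes\ketbra00+\Pi_1\otimes\ketbra11$, where $\Pi_0S=S\Pi_1$. Also $\tr(\rho\Pi_1)\leq2\Pr[|\zeta|>t]\leq2\mu\leq8/n$. Thus
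\[|\E[\zeta-\zeta']|=2d_1|\operatorname{Re}\tr(\rho S\Pi_1)|\leq2\sqrt{\row(S)\tr(\rho\Pi_1)}\leq4\sqrt2\,\eta.\]
The two errors add up to less than $9\eta$.
\end{proof}

The last ingredient, proved in \cref{sec-tree}, finds a sequence of claims that all pass their checks.

\begin{lemma}[Search on a tree]\label{lemma-tree}
Let $L,H\geq1$. Consider a known rooted tree whose root is at level $-1$ and whose leaves are all at level $L$. Suppose each node at level $\ell-1$ has at most $\exp(2^\ell H)$ children. Each node $\nu$ at level $\ell\geq0$ carries a known operator $0\preceq R_\nu\preceq I$ on a register whose state $\sigma_\ell$ is unknown. Put $\rej(\nu)=\tr(\sigma_\ell R_\nu)$.

Using $O(L^32^\ell H)$ copies of $\sigma_\ell$ for each $\ell$, one can find a path $\nu_0,\ldots,\nu_L$ from the root to a leaf such that
\[\E\sum_{\ell=0}^L\rej(\nu_\ell)\leq\min_{\text{paths }\nu'}\sum_{\ell=0}^L\rej(\nu'_\ell)+\frac1{10}.\]
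\end{lemma}

\begin{proof}[Proof of \cref{lemma-opt}]
Let $L$ be the smallest positive integer with $2^L\eta^2\geq40(2L+10)\Gamma v$. Then $L=O(\log(2d_1d_2/\eta))$ and $2^L=O(L\Gamma v/\eta^2)$. Put $n_\ell=2^{L-\ell}$ and $\sigma_\ell=\rho^{\otimes n_\ell}$.

\textbf{The tree.} A node at level $\ell$ consists of indices $J_1,\ldots,J_{2^\ell}$ and claims $y_0,\ldots,y_\ell$. Its children extend both lists. We require that $\row(S_i)\leq n_i\eta^2$ for all $i\leq\ell$, and that each claim is a multiple of $\eta$ of absolute value at most $\sqrt v+2\eta$. There are at most $2^{L+3}$ such claims, so we can take $H=\log M+L+3$. The operator of the node is the rejection operator of \cref{lemma-check} for $(S_\ell,y_\ell,n_\ell,\eta)$.

To each leaf we assign a point $\widehat\phi$ that minimizes $h$ over $\{\phi\in\calK:\|\phi-\phi_L\|_*\leq\eta\}$. The \textit{score} of the leaf is $\sum_\ell y_\ell-h(\widehat\phi)$. For a real number $\theta$, let $\mathcal T_\theta$ be the tree formed by the leaves of score at least $\theta$ and their ancestors. None of these objects depends on $\calE$.

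\textbf{There is a good path.} Let $\phi^\star$ maximize $f$. Draw $J_1,J_2,\ldots$ independently from a distribution with $\E X_J=\phi^\star$. Note that $2D_{L+1}$ is the difference of two independent copies of $\phi_L$. By Jensen's inequality, \cref{eq-star} and \cref{lemma-split},
\[\E\|\phi_L-\phi^\star\|_*^2\leq4\E\|D_{L+1}\|_*^2\leq16\E\row(S_{L+1})\leq8\Gamma v2^{-L}.\]
Using \cref{lemma-split} again, we get
\[\E\left[\frac{\|\phi_L-\phi^\star\|_*^2}{\eta^2}+\sum_{\ell=0}^L\frac{\row(S_\ell)+\col(S_\ell)}{n_\ell\eta^2}\right]\leq\frac{(2L+10)\Gamma v}{2^L\eta^2}\leq\frac1{40}.\]
Fix indices for which the bracket is at most $1/40$. Let $y_\ell$ be the multiple of $\eta$ in $(x(D_\ell)-2\eta,\,x(D_\ell)-\eta]$. Since $|x(D_\ell)|\leq\sqrt v$, this defines a leaf. By item 1 of \cref{lemma-check}, the rejection probabilities on its path sum to at most $1/10$. Since $\|\phi_L-\phi^\star\|_*\leq\eta$, its score is at least
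\[x(\phi_L)-2(L+1)\eta-h(\phi^\star)\geq V-(2L+3)\eta.\]

\textbf{The search finds a good point.} Let $\theta$ be the multiple of $\eta$ in $(V-(2L+4)\eta,\,V-(2L+3)\eta]$. Apply \cref{lemma-tree} to $\mathcal T_\theta$. The rejection probabilities on the returned path have expected sum at most $1/5$. So with probability at least $3/5$, each of them is at most $1/2$. In that case, item 2 of \cref{lemma-check} gives
\[f(\widehat\phi)\geq x(\phi_L)-\eta-h(\widehat\phi)\geq\sum_\ell y_\ell-(9L+10)\eta-h(\widehat\phi)\geq V-(11L+14)\eta.\]
This search uses $\sum_\ell O(L^32^\ell H)\,n_\ell=O(L^4H2^L)$ copies of $\rho$.

We do not know $\theta$, so we try each multiple of $\eta$ in $[-(2L+4)\eta,\varepsilon]$ for which $\mathcal T_\theta$ is nonempty. We repeat each search $O(\log(1/\delta))$ times. For every returned point $\widehat\phi$, we estimate $x(\widehat\phi)$ to within $\eta$ by measuring $d_1\widehat\phi$ on fresh copies and taking a median of means. This costs $O(v/\eta^2)$ copies per point, times a logarithmic factor for the union bound. We output the point with the largest estimated value of $f$. With probability at least $1-\delta$, its true value is at least $V-(11L+16)\eta$.
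\end{proof}

\subsection{Search on a tree}\label{sec-tree}

Consider finitely many registers in an unknown product state $\sigma$, and write $\langle W\rangle=\tr(\sigma W)$.

\begin{definition}[Stability]
Let $s=(s_i)_i$ with $0\leq s_i\leq1/2$. A positive definite operator $W$ is $s$-stable if, for each $i$, there is an operator $W^{(i)}$ that acts as the identity on register $i$ and satisfies
\[e^{-s_i}W^{(i)}\preceq W\preceq e^{s_i}W^{(i)}.\]
\end{definition}

A sum of $s$-stable operators is $s$-stable. By operator monotonicity, the square root of an $s$-stable operator is $(s/2)$-stable. The following lemma selects among stable operators that need not commute.

\begin{lemma}[Selection]\label{lemma-select}
Let $W_1,\ldots,W_m$ be $s$-stable, and put $A_j=W_j^{1/2}$ and $Z=\sum_jA_j$. There is a POVM, depending only on the $W_j$, whose outcome $j$ on any product state satisfies
\[\E_j\,\langle\log A_j\rangle\geq\langle\log Z\rangle-\log m-9\sum_is_i^2.\]
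\end{lemma}

We first deduce \cref{lemma-tree} from it.

\begin{proof}[Proof of \cref{lemma-tree}]
Let $s_0=1/(720(L+1))$ and $N=\lceil40(L+1)H/s_0\rceil$. For each $\ell$, take $2^\ell N$ registers in the state $\sigma_\ell$, and say that they have type $\ell$. We define operators from the leaves upward. For a leaf $\nu$, let $Z_\nu=1$. For a node $\nu$ at level $\ell-1$ and a child $\mu$ of $\nu$, let
\[W_\mu=\big(e^{-s_0R_\mu}\big)^{\otimes2^\ell N}\otimes Z_\mu,\qquad Z_\nu=\sum_{\mu\text{ child of }\nu}W_\mu^{1/2}.\]
The first factor of $W_\mu$ acts on the registers of type $\ell$, and $Z_\mu$ acts on those of larger type. By induction, $W_\mu$ is stable with parameter $2^{-j}s_0$ on each register of type $\ell+j$. The squares of these parameters sum to at most
\[\sum_{j\geq0}2^{\ell+j}N\cdot4^{-j}s_0^2=2^{\ell+1}Ns_0^2.\]

For a node $\mu$ at level $\ell\geq-1$, define the number $\Phi(\mu)=-\langle\log Z_\mu\rangle/(2^\ell Ns_0)$. It vanishes at the leaves. For $\ell\geq0$,
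\[\langle\log W_\mu^{1/2}\rangle=-2^{\ell-1}Ns_0\,\big(\rej(\mu)+\Phi(\mu)\big).\]
If $\mu$ is a child of $\nu$, then $Z_\nu\succeq W_\mu^{1/2}$. Operator monotonicity of the logarithm gives $\Phi(\nu)\leq\rej(\mu)+\Phi(\mu)$. Hence $\Phi(\text{root})$ is at most the sum of $\rej$ along any path.

We walk down from the root. At a node $\nu$, we take a fresh set of registers and apply \cref{lemma-select} to the operators $W_\mu$ of its children. The selected child satisfies
\[\E[\rej(\mu)+\Phi(\mu)]\leq\Phi(\nu)+\frac{2^\ell H+9\cdot2^{\ell+1}Ns_0^2}{2^{\ell-1}Ns_0}=\Phi(\nu)+\frac{2H}{Ns_0}+36s_0\leq\Phi(\nu)+\frac1{10(L+1)}.\]
Summing over the $L+1$ steps proves the bound. We use at most $(L+1)2^\ell N=O(L^32^\ell H)$ copies of $\sigma_\ell$.
\end{proof}

\begin{proof}[Proof of \cref{lemma-select}]
Use the Kraus operators
\[K_{j,u}=W_j^{1/4}(Z+u)^{-1},\qquad j\in[m],\quad u\in(0,\infty),\]
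and discard $u$. They define a measurement because $\int_0^\infty Z(Z+u)^{-2}\,du=I$.

For the analysis, purify each register separately, so that the state is $\ket\psi=\bigotimes_i\ket{\psi_i}$. Let $Q_i=I-\ketbra{\psi_i}{\psi_i}$ on the $i$-th purified register. For a family of operators $B_j$, write
\[[B_j]=\sum_j\int_0^\infty\bra\psi K_{j,u}^\dag B_jK_{j,u}\ket\psi\,du\]
for its expectation after the measurement. We will prove three inequalities:
\begin{align}
[\log A_j]&\geq\langle\log Z\rangle-\log m,\label{eq-sel1}\\
\log A_j&\preceq\Big(\langle\log A_j\rangle+\sum_is_i^2\Big)I+2\sum_iQ_i,\label{eq-sel2}\\
[Q_i]&\leq4s_i^2.\label{eq-sel3}
\end{align}
The lemma follows by applying $[\,\cdot\,]$ to \cref{eq-sel2} and using the other two.

\textbf{Proof of \cref{eq-sel1}.} By operator convexity, $\sum_jA_j\log A_j\succeq Z\log(Z/m)$. Multiply on both sides by $(Z+u)^{-1}$ and integrate over $u$.

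\textbf{Proof of \cref{eq-sel2}.} Let $G_0=\log A_j$, and let $G_i=\bra{\psi_i}G_{i-1}\ket{\psi_i}\otimes I_i$. The last of these operators is $\langle\log A_j\rangle I$. By stability and operator monotonicity, $G_0$ is within $s_i/2$ in operator norm of an operator that acts trivially on register $i$. The same is then true of $G_{i-1}$, since partial expectations are contractions. So $B=G_{i-1}-G_i$ has norm at most $s_i$. It also satisfies $(I-Q_i)B(I-Q_i)=0$. For a unit vector $\ket\chi$ we get
\[\bra\chi B\ket\chi\leq2s_i\|Q_i\ket\chi\|+s_i\|Q_i\ket\chi\|^2\leq s_i^2+2\|Q_i\ket\chi\|^2.\]
Summing over $i$ gives \cref{eq-sel2}.

\textbf{Proof of \cref{eq-sel3}.} Fix $i$, and mark with a prime the operators built from the $W_j^{(i)}$ in place of the $W_j$. These act trivially on register $i$, so $Q_iK'_{j,u}\ket\psi=0$. It therefore suffices to show that
\begin{equation}\label{eq-kraus}
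\Big(\sum_j\int_0^\infty\|(K_{j,u}-K'_{j,u})\ket\psi\|^2\,du\Big)^{1/2}\leq2s_i.
\end{equation}

If $e^{-z}W'\preceq W\preceq e^zW'$ with $z\leq1/2$, then $W-W'=W^{1/2}EW'^{1/2}$ for an operator $E$ with $\|E\|\leq e^{z/2}(e^z-1)\leq2z$. The integral representation of the fourth root gives
\[(W^{1/4}-W'^{1/4})W'^{-1/4}=\frac{\sin(\pi/4)}\pi\int_0^\infty\frac{W^{1/2}}{W+w}\;E\;\frac{w^{1/4}W'^{1/4}}{W'+w}\,dw.\]
The squares of the left and right factors integrate to $I$ and $\frac\pi2I$, respectively. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq-fourth}
\|(W^{1/4}-W'^{1/4})W'^{-1/4}\|\leq\frac{\sin(\pi/4)}\pi\sqrt{\frac\pi2}\cdot2z\leq z.
\end{equation}

Now write
\[K_{j,u}-K'_{j,u}=(W_j^{1/4}-W_j'^{1/4})(Z'+u)^{-1}+W_j^{1/4}(Z+u)^{-1}(Z'-Z)(Z'+u)^{-1}.\]
By \cref{eq-fourth}, the first term is $K'_{j,u}$ multiplied on the left by an operator of norm at most $s_i$. So it contributes at most $s_i$ to \cref{eq-kraus}. For the second term, $Z$ and $Z'$ agree up to a factor $e^{s_i/2}$. Hence $Z-Z'=Z^{1/2}EZ'^{1/2}$ with $\|E\|\leq s_i$. Since $\sum_jW_j^{1/2}=Z$, the square of its contribution is
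\[\int_0^\infty\Big\|\frac Z{Z+u}\,E\,\frac{Z'^{1/2}}{Z'+u}\ket\psi\Big\|^2du\leq s_i^2\int_0^\infty\bra\psi\frac{Z'}{(Z'+u)^2}\ket\psi\,du=s_i^2.\]
The triangle inequality now gives \cref{eq-kraus}.
\end{proof}

\section{Lower bound for sequential testers}

\begin{theorem}\label{thm-lower}
Let $d_2\geq2$, $1\leq k\leq d_1$, $0<\varepsilon\leq1/300$ and $r\geq\max\{4,32d_1/d_2\}$. Any sequential tester that learns every channel in $\qchannel^r_{d_1,d_2}$ to within error $\varepsilon$ in $\|\cdot\|_{(k)}$ makes $\Omega(\min\{r,r_k\}d_1d_2/\varepsilon^2)$ queries.
\end{theorem}

We first round the parameters. Let $d$, $m$ and $\kappa$ be the largest powers of two that are at most $d_1$, $d_2/2$ and $k$, respectively. Let $q$ be the largest power of two with
\[q\leq\min\{r/4,\,q^\star\},\qquad q^\star=\max\{\kappa m,\ \min\{\kappa,m\}\,d/m\}.\]
Here $q^\star$ is a power of two, $q^\star\geq r_k/16$ and $q^\star m\geq d$. The assumption on $r$ then gives $qm\geq d$. Moreover,
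\[P:=dmq=\Omega(\min\{r,r_k\}d_1d_2).\]

Put $\theta=150\varepsilon\leq1/2$. Given an isometry $V_0$ and a contraction $G$, both from $\Co^d$ to $\Co^m\otimes\Co^q$, define
\[V_G=\sqrt{1-\theta^2}\,\ket{00}\otimes V_0+\theta\,Y_G,\qquad Y_G=\ket{10}\otimes G+\ket{01}\otimes V_0\sqrt{I-G^\dag G}.\]
The operator $Y_G$ is an isometry whose range is orthogonal to that of $\ket{00}\otimes V_0$. So $V_G$ is an isometry. Let $\calE_G$ be the channel obtained from $V_G$ by tracing out the second qubit and $\Co^q$. Its output dimension is $2m\leq d_2$, and its Kraus rank is at most $2q$.

To reach input dimension $d_1<2d$, we precompose with a fixed channel that has at most two Kraus operators and acts as the identity on $\mathcal{L}(\Co^d)$. The result has Kraus rank at most $4q\leq r$. This does not decrease distances, and one query to $\calE_G$ simulates a query to the new channel. So it suffices to prove the bound for the family $\calE_G$.

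\begin{lemma}\label{lemma-packing}
There are an isometry $V_0$ and a set $\mathcal N$ of contractions, with $|\mathcal N|\geq\max\{2,e^{P/5}/2\}$, such that $\|\calE_G-\calE_{G'}\|_{(k)}>2\varepsilon$ for all distinct $G,G'\in\mathcal N$.
\end{lemma}
\begin{proof}
The $\ketbra10$ block of $\calE_G$ on the output qubit is $\theta\sqrt{1-\theta^2}\,\Psi_G$, where $\Psi_G(X)=\tr_{\Co^q}(GXV_0^\dag)$ is linear in $G$. For unit vectors $\ket u,\ket w\in\Co^d\otimes\Co^k$, polarization writes $\ketbra uw$ as a combination of states whose coefficients have absolute values summing to $2$. Therefore
\begin{equation}\label{eq-block}
\|\calE_G-\calE_{G'}\|_{(k)}\geq\frac\theta3\,\|(\Psi_{G-G'}\otimes\mathcal I_k)(\ketbra uw)\|_1.
\end{equation}

Let $\mathbf G$ be an $mq\times d$ matrix of independent complex Gaussian entries of variance $1/(mq)$. We will construct $V_0$ and a norm $\|\cdot\|_\bullet$ such that
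\begin{equation}\label{eq-bullet}
\|G\|_\bullet\leq\max_{u,w}\|(\Psi_G\otimes\mathcal I_k)(\ketbra uw)\|_1,\qquad\|G\|_\bullet\leq\frac{\|G\|_{\mathrm F}}{\sqrt d},\qquad\|V_0\|_\bullet=1,\qquad\E\|\mathbf G\|_\bullet\geq\frac1{\sqrt2}.
\end{equation}
There are two cases, one for each term of $r_k$.

\textbf{Case 1: $q\leq\kappa m$.} Let $s=\min\{q,m\}$ and $h=q/s\leq\kappa$. Write $\Co^q=\Co^s\otimes\Co^h$ and $\Co^d=\Co^h\otimes\Co^{d/h}$. We have $d/h\leq ms$. So the generalized Bell basis of $\Co^m\otimes\Co^s$ contains $d/h$ orthonormal vectors $\ket{\Phi_t}$, each with marginal $I/s$ on $\Co^s$. Set $V_0\ket{i,t}=\ket{\Phi_t}\ket i$.

For any $G$, let $G_t$ be the $mh\times q$ matrix whose entry in row $(y,i)$ and column $z$ is $\bra{y,z}G\ket{i,t}$. Then $\sqrt s\,(V_0)_t$ is an isometry. For $\ket u=\ket w=h^{-1/2}\sum_i\ket{i,t}\ket i$, we get
\[\|(\Psi_G\otimes\mathcal I_k)(\ketbra uw)\|_1=\frac1h\|G_t(V_0)_t^\dag\|_1=\frac{\|G_t\|_1}{h\sqrt s}.\]
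Let $\|G\|_\bullet$ be the average of this quantity over $t$. The first and third properties in \cref{eq-bullet} are immediate. The second follows from $\|G_t\|_1\leq\sqrt q\,\|G_t\|_{\mathrm F}$ and the Cauchy--Schwarz inequality.

For the fourth, an $a\times q$ standard complex Gaussian matrix $B$ with $a\geq q$ has $\E\tr(B^\dag B)=aq$ and $\E\tr((B^\dag B)^2)=aq(a+q)\leq2a^2q$. By H\"older's inequality,
\[\E\|B\|_1\geq\frac{(aq)^{3/2}}{(2a^2q)^{1/2}}=q\sqrt{a/2}.\]
With $a=mh$, this gives $\E\|\mathbf G_t\|_1\geq h\sqrt{s/2}$, as required.

\textbf{Case 2: $\kappa m<q\leq\min\{\kappa,m\}d/m$.} Now $s=d/q$ and $h=mq/d$ are positive integers with $sh=m$ and $h\leq\kappa$. Write $\Co^d=\Co^s\otimes\Co^q$ and $\Co^m=\Co^s\otimes\Co^h$. Set $V_0\ket{y,z}=\ket{y,1}\ket z$, and let $\|G\|_\bullet=\|G\|_{\mathrm F}/\sqrt d\leq\|G\|$.

Given $G\neq0$, choose a unit vector $\ket{u_0}$ with $\|G\ket{u_0}\|=\|G\|$, and expand $G\ket{u_0}=\sum_{y,i,z}g_{yiz}\ket{y,i}\ket z$. Take
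\[\ket u=\ket{u_0}\ket1,\qquad\ket w=\frac1{\|G\|}\sum_{y,i,z}g_{yiz}\ket{y,z}\ket i.\]
After deleting zero rows and columns, $(\Psi_G\otimes\mathcal I_k)(\ketbra uw)$ is the matrix with entries $\sum_zg_{yiz}\overline{g_{y'i'z}}/\|G\|$. This matrix is positive semidefinite and has trace $\|G\|$, which proves the first property. The second and third are immediate. The fourth follows from the Gaussian bound above with a single column.

\textbf{The packing.} By symmetry and convexity, $\E\|\mathbf G-G\|_\bullet\geq\E\|\mathbf G\|_\bullet\geq1/\sqrt2$ for every fixed $G$. The norm $\|\cdot\|_\bullet$ is $d^{-1/2}$-Lipschitz, so Gaussian concentration gives
\[\Pr[\|\mathbf G-G\|_\bullet\leq1/4]\leq\exp\big(-(1/\sqrt2-1/4)^2P\big)\leq e^{-P/5}.\]
Since $mq\geq d$, the standard bound on Gaussian matrices gives $\E\|\mathbf G\|\leq3$. Hence $\Pr[\|\mathbf G\|\leq6]\geq1/2$.

Extend $\{V_0,-V_0\}$ to a maximal subset of $\{G:\|G\|\leq6\}$ whose pairwise distances in $\|\cdot\|_\bullet$ exceed $1/4$. By maximality, it has at least $e^{P/5}/2$ elements. Divide its elements by $6$ to obtain $\mathcal N$. By \cref{eq-block,eq-bullet}, the corresponding channels are at distance at least $\theta/72>2\varepsilon$.
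\end{proof}

\begin{proof}[Proof of \cref{thm-lower}]
By \cref{lemma-packing}, a tomography algorithm with $n$ queries identifies $G\in\mathcal N$ with probability at least $2/3$. Give it access to $V_G$ in place of $\calE_G$, and purify all its operations. Expanding each query into its two terms, we can write the final state as
\[\ket{\Xi_G}=\sum_{T\subseteq[n]}\theta^{|T|}(1-\theta^2)^{(n-|T|)/2}\,\ket{\Xi_{G,T}}.\]
Here $\ket{\Xi_{G,T}}$ is the unit vector obtained by using $Y_G$ for the queries in $T$ and $\ket{00}\otimes V_0$ for the others. These vectors are orthogonal for distinct $T$. Indeed, the last query at which two sets differ applies isometries with orthogonal ranges, and all later steps apply the same isometries.

Let $t=\lfloor100n\theta^2\rfloor$. The terms with $|T|>t$ have total squared norm equal to a binomial tail probability, which is at most $1/100$ by Markov's inequality. The other terms form a vector-valued polynomial of degree at most $t$ in the $2P$ variable entries of $Y_G$. Their sum therefore lies in a subspace that does not depend on $G$ and has dimension at most $\binom{2P+t}t$.

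For a POVM $\{E_G\}$ and vectors $\ket{\chi_G}$ of norm at most $1$ in a common subspace, $\sum_G\bra{\chi_G}E_G\ket{\chi_G}$ is at most the dimension of that subspace. By the triangle inequality,
\[\sqrt{\frac23}\leq\sqrt{\frac1{|\mathcal N|}\binom{2P+t}t}+\frac1{10}.\]
It follows that $\binom{2P+t}t>|\mathcal N|/2\geq\max\{1,e^{P/5}/4\}$. This forces $t\geq1$. Since $\binom{2P+t}t\leq(e(2P+t)/t)^t$, it also forces $t=\Omega(P)$. We conclude that $n\geq t/(100\theta^2)=\Omega(P/\varepsilon^2)$.
\end{proof}

\end{document}
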